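# A Pathwise Proof of a Corrected Optimality Theorem for Empirical Bayes Estimation with Beta Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hong, Kim and Jung (2001) stated, with a martingale argument, that plug-in empirical Bayes estimators of cumulative hazard rates are asymptotically optimal under three conditions on the estimated hyperparameters. The statement as printed is false, because its third condition is too weak. For their model, in which the sample sizes are bounded, we keep the first two conditions and replace the third by one that is necessary and sufficient. The proof consists of two deterministic lemmas and bounded convergence. In particular, the third condition may be replaced by convergence to zero of the integrated mean squared error of the estimated prior mean, provided the prior mean is square integrable for the weight in the loss. This proviso is automatic when the hypotheses hold at every parameter value, and cannot be dropped at a single value.

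*Keywords:* Empirical Bayes; Asymptotic optimality; Censoring; Beta process; Cumulative hazard rate

## 1. INTRODUCTION

An empirical Bayes procedure estimates the prior from earlier problems and then acts as though the estimate were correct. It is asymptotically optimal in the sense of Robbins (1955, 1964) if the resulting excess risk tends to zero. For Dirichlet process priors such procedures were obtained by Korwar and Hollander (1976) and Zehnwirth (1981), and under censoring by Susarla and Van Ryzin (1978) and Phadia (1980).

The work closest to ours is Hong, Kim and Jung (2001), henceforth HKJ. They estimate a cumulative hazard rate (chr) under a beta process prior with unknown mean and unknown precision, and their Theorem 4.1 asserts asymptotic optimality. Their argument builds several filtrations and two families of martingales, and computes the predictable variations. We know of no later proof or correction.

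Two difficulties arise with that theorem. Firstly, its proof uses Fatou's lemma to pass from almost sure convergence to convergence in mean, which the hypotheses do not permit. Secondly, it bounds an integral against a signed measure by the net mass of that measure. Examples 4.1 and 4.2 below show that both steps fail, and that **the theorem as printed is false**. We therefore prove a corrected theorem. Since its condition is necessary and sufficient, it covers every case in which the hypotheses and the conclusion of HKJ both hold.

No martingales are needed. For each fixed sample, the Bayes estimator is continuous in the hyperparameters. It is bounded up to the largest observation, and afterwards it copies the increments of the prior mean. Hence only these last increments can affect the limiting risk.

The model, the risk identity of Lemma 2.1 and the algebraic decomposition (3.3) are from HKJ. Both formulas are derived again here, and no result of HKJ is assumed. Proving optimality by dominated convergence is an idea of Robbins (1964), developed by Deely and Zimmer (1976). Inequality (3.2) is an elementary case of the continuity of product integration (Gill and Johansen, 1990), and (3.4) is a form of Abel's inequality.

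We first recall the facts about the prior that will be used. A chr is a finite, nondecreasing, right continuous function $a$ on $[0,\infty)$, with $a(0-)=0$ and jumps $a\{s\}\le 1$. If $a^c$ is its continuous part, put

$$\Phi_a(t)=1-e^{-a^c(t)}\prod_{s\le t}(1-a\{s\}),\qquad \Phi_a[s,\infty)=1-\Phi_a(s-).$$

The (sub)distribution function $\Phi_a$ satisfies

$$\int_{[0,t]}\Phi_a[s,\infty)\,da(s)=\Phi_a(t)\le 1. \tag{1.1}$$

**Definition 1.1.** (Hjort (1990)) *Let $\alpha$ be a continuous chr with $\alpha(0)=0$, and let $c$ be positive and continuous. We write $A\sim\mathrm{beta}\{c,\alpha\}$ if $A$ is the pure jump process with independent increments and Lévy measure $c(s)x^{-1}(1-x)^{c(s)-1}dx\,d\alpha(s)$, $0<x<1$.*

Given $A$, let $X_1,\dots,X_n$ be iid $\Phi_A$, and let the censoring times $C_i$ be independent of $A$ and the $X_i$. One observes $T_i=X_i\wedge C_i$ and $\delta_i=I(X_i\le C_i)$. Put

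$$N(t)=\sum_i I(T_i\le t,\ \delta_i=1),\qquad Y(t)=\sum_i I(T_i\ge t).$$

**Theorem 1.1.** (Hjort (1990)) *Let $A\sim\mathrm{beta}\{c,\alpha\}$.*

*(a) $\mathrm EA(t)=\alpha(t)$ and $\mathrm{Var}\,A(t)=\int_0^t d\alpha/(c+1)\le\alpha(t)$.*

*(b) The posterior mean of $A(t)$ is $\int_{[0,t]}(c\,d\alpha+dN)/(c+Y)$.*

*(c) If $\Phi_\alpha$ is a distribution function and $c=k\Phi_\alpha[\cdot,\infty)$, then $\Phi_A$ is a Dirichlet process with parameter $k\Phi_\alpha$.*

**Remark 1.1.** In case (c), each $X_i$ has marginal law $\Phi_\alpha$ and $P(X_1=X_2)=1/(k+1)$ (Ferguson, 1973). By Jensen's inequality, every interval $J$ satisfies

$$P(X_1,\dots,X_n\in J)\ge\Phi_\alpha(J)^n. \tag{1.2}$$

These facts are used only in Corollary 4.1(b) and the examples.

Section 2 sets up the decision problem, and Section 3 proves the two deterministic lemmas. Section 4 contains the theorem and the counterexamples, and Section 5 some closing remarks.

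## 2. THE EMPIRICAL BAYES DECISION PROBLEM

Consider independent problems $j=1,2,\dots$. In the $j$th, a chr $A_j\sim\mathrm{beta}\{c,\alpha\}$ generates failure times $X_{j1},\dots,X_{jn_j}$. These are censored by independent iid times with a fixed (sub)distribution $G$. Let $\underline Z_j$ be the censored sample, $N_j$ and $Y_j$ its counting and at-risk processes, and $\tau_j=\max_iT_{ji}$ its largest observation.

The loss is squared error integrated against a finite measure $w$ on $[0,\infty)$. As in HKJ, we assume throughout:

**(C1)** $\alpha$ is the chr of an absolutely continuous distribution $\Phi_\alpha$, and $\int\alpha\,dw<\infty$.

**(C2)** $c(s)=k\Phi_\alpha[s,\infty)=ke^{-\alpha(s)}$, where $k\in[K^{-1},K]$.

**(C3)** $2\le n_j\le M$.

HKJ also require each sample size to have a limiting frequency, which we do not need.

Let $\widehat k_m\ge0$ and the chr $\widehat\alpha_m$ be estimators based on $\underline Z_1,\dots,\underline Z_m$, and put $\widehat c_m=\widehat k_m\Phi_{\widehat\alpha_m}[\cdot,\infty)$. The Bayes and empirical Bayes estimators of $A_{m+1}$ are

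$$\widetilde A_{m+1}(t)=\int_{[0,t]}\frac{c\,d\alpha+dN_{m+1}}{c+Y_{m+1}},\qquad
\widehat A_{m+1}(t)=\int_{[0,t]}\frac{\widehat c_m\,d\widehat\alpha_m+dN_{m+1}}{\widehat c_m+Y_{m+1}}. \tag{2.1}$$

Wherever $Y_{m+1}=0$, the ratio $\widehat c_m/(\widehat c_m+Y_{m+1})$ is read as $1$, even if $\widehat c_m=0$.

For a random function $f$ write $\|f\|^2=\int\mathrm Ef(t)^2\,dw(t)$. This is the squared norm of $L^2(P\times w)$, with the value $\infty$ allowed. The minimum Bayes risk and the overall risk of $\widehat A_{m+1}$ are

$$r_{m+1}=\|\widetilde A_{m+1}-A_{m+1}\|^2,\qquad r^m_{m+1}=\|\widehat A_{m+1}-A_{m+1}\|^2 .$$

The procedure is *asymptotically optimal* at $(k,\alpha)$ if $r^m_{m+1}-r_{m+1}\to0$.

**Lemma 2.1.** *$r_{m+1}<\infty$, and $r^m_{m+1}-r_{m+1}=\|\widehat A_{m+1}-\widetilde A_{m+1}\|^2$.*

**Proof.** Let $\mathcal Z=(\underline Z_1,\dots,\underline Z_{m+1})$. Since the problems are independent, $\widetilde A_{m+1}(t)=\mathrm E(A_{m+1}(t)\mid\mathcal Z)$. Hence

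$$\mathrm E\big[(\widehat A_{m+1}(t)-A_{m+1}(t))^2\mid\mathcal Z\big]=(\widehat A_{m+1}(t)-\widetilde A_{m+1}(t))^2+\mathrm{Var}(A_{m+1}(t)\mid\mathcal Z).$$

Integrate against $P\times w$. The last term gives $r_{m+1}$, which is at most $\int\alpha\,dw$ by Theorem 1.1(a). □

Put $\Delta_m=\widehat\alpha_m-\alpha$. The hypotheses of HKJ's Theorem 4.1 are the following.

(i) The $\widehat k_m$ are bounded by a constant, and $\widehat k_m\to k$ a.s.

(ii) Almost surely, $\widehat\alpha_m\to\alpha$ uniformly on compact intervals.

(iii) $\|\Delta_m\|<\infty$.

## 3. PATHWISE PROPERTIES OF THE BAYES ESTIMATOR

Nothing is random in this section. Fix a sample of size at most $M$, a number $\widehat k\ge0$ and a chr $\widehat\alpha$, and drop the subscripts $m$ and $m+1$.

**Lemma 3.1.** *For $t\ge0$ put $\varepsilon=\sup_{s\le t}|\Delta(s)|$ and $\eta=|\widehat k-k|+3k\varepsilon$. Then*

$$\sup_{s\le t}|\widehat A(s)-\widetilde A(s)|\le 2(M+1)\varepsilon+(M+\alpha(t))\,\eta. \tag{3.1}$$

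**Proof.** We first show that

$$\big|\Phi_{\widehat\alpha}[s,\infty)-e^{-\alpha(s)}\big|\le3\varepsilon,\qquad s\le t. \tag{3.2}$$

This is trivial unless $p=1-2\varepsilon>0$. As $\alpha$ is continuous, each jump $x$ of $\widehat\alpha$ in $[0,t]$ is at most $2\varepsilon$, so $e^{-x/p}\le1-x\le e^{-x}$. With $u=e^{-\widehat\alpha(s-)/p}$, it follows that

$$u\le\Phi_{\widehat\alpha}[s,\infty)\le u^p\le pu+1-p\le u+2\varepsilon .$$

Since $|u^p-e^{-\alpha(s)}|\le\varepsilon$, (3.2) holds. Consequently $|\widehat c-c|\le\eta$ on $[0,t]$.

Put $\psi=\widehat c/(\widehat c+Y)$. Put $\varphi=(c-\widehat c)/\{(\widehat c+Y)(c+Y)\}$ where $Y\ge1$, and $\varphi=0$ elsewhere. Then $\psi-c/(c+Y)=-Y\varphi$, so subtraction in (2.1) gives

$$\widehat A(s)-\widetilde A(s)=\int_{[0,s]}\psi\,d\Delta+\int_{[0,s]}\varphi\,(dN-Y\,d\alpha). \tag{3.3}$$

Because $|\varphi|\le|Y\varphi|\le\eta$ on $[0,t]$, the second integral is at most $(M+\alpha(t))\eta$ in absolute value.

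For the first integral, split $[0,s]$ into at most $M+1$ intervals on which $Y$ is constant. On each of them $\psi$ is nonincreasing, since $\widehat c$ is. Hence $\{\psi>x\}\cap[0,s]$ is a disjoint union of at most $M+1$ intervals. The signed measure $d\Delta$ gives each such interval a mass of absolute value at most $2\varepsilon$. As $0\le\psi\le1$, Fubini's theorem yields

$$\Big|\int_{[0,s]}\psi\,d\Delta\Big|=\Big|\int_0^1\Big(\int_{\{\psi>x\}\cap[0,s]}d\Delta\Big)dx\Big|\le2(M+1)\varepsilon. \tag{3.4}$$

□

**Lemma 3.2.** *For every $t\ge0$,*

$$\widehat A(t)=\widehat A(t\wedge\tau)+\widehat\alpha(t)-\widehat\alpha(t\wedge\tau),\qquad 0\le\widehat A(t\wedge\tau)\le\widehat k+M .$$

*The same holds for $\widetilde A$, with $(k,\alpha)$ in place of $(\widehat k,\widehat\alpha)$.*

**Proof.** On $(\tau,\infty)$ we have $Y=0$ and $dN=0$, so $d\widehat A=d\widehat\alpha$. On $[0,\tau]$ we have $Y\ge1$, so $d\widehat A\le\widehat c\,d\widehat\alpha+dN$. By (1.1), this measure has total mass at most $\widehat k+M$. The last assertion is the case $(\widehat k,\widehat\alpha)=(k,\alpha)$. □

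## 4. ASYMPTOTIC OPTIMALITY

The error in the estimated hazard accumulated after the largest current observation is

$$D_m(t)=\Delta_m(t)-\Delta_m(t\wedge\tau_{m+1}).$$

**Theorem 4.1.** (asymptotic optimality) *Assume (C1)–(C3), (i) and (ii). The procedure $\{\widehat A_m\}$ is asymptotically optimal at $(k,\alpha)$ if and only if*

$$\lim_{m\to\infty}\int_0^\infty\mathrm ED_m(t)^2\,dw(t)=0. \tag{4.1}$$

The final step of HKJ's argument requires, in place of (iii), the condition

(iii′) $\displaystyle\lim_{m\to\infty}\int_0^\infty\mathrm E(\widehat\alpha_m(t)-\alpha(t))^2\,dw(t)=0$.

Their stated aim is optimality at every parameter value. Part (b) of the corollary is thus their theorem with (iii′) for (iii) and no other change.

**Corollary 4.1.** *Assume (C1)–(C3).*

*(a) If (i), (ii) and (iii′) hold at $(k,\alpha)$ and $\int\alpha^2dw<\infty$, the procedure is asymptotically optimal at $(k,\alpha)$.*

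*(b) If (i), (ii) and (iii′) hold at every $(k,\alpha)$ allowed by (C1) and (C2), the procedure is asymptotically optimal at every such $(k,\alpha)$.*

**Proof of Theorem 4.1.** By Lemma 3.2,

$$\widehat A_{m+1}-\widetilde A_{m+1}=B_m+D_m,\qquad B_m(t)=(\widehat A_{m+1}-\widetilde A_{m+1})(t\wedge\tau_{m+1}).$$

By the same lemma and (i), the $B_m$ are bounded by a constant. By Lemma 3.1, (i) and (ii), almost surely $B_m(t)\to0$ for every $t$. Since $P\times w$ is finite, bounded convergence gives $\|B_m\|\to0$. Hence $\|\widehat A_{m+1}-\widetilde A_{m+1}\|\to0$ if and only if $\|D_m\|\to0$, and Lemma 2.1 completes the proof. □

**Proof of Corollary 4.1.** (a) $D_m(t)$ is the difference between a number in $[0,\widehat\alpha_m(t)]$ and a number in $[0,\alpha(t)]$. Thus $|D_m|\le\alpha+|\Delta_m|$, and so

$$\|D_m\|\le\big\|\min(|D_m|,\alpha)\big\|+\|\Delta_m\| .$$

By (ii), almost surely $D_m(t)\to0$ for every $t$. The first term therefore tends to zero by dominated convergence, and the second does so by (iii′).

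(b) It suffices to show that $\alpha\in L^2(w)$. Choose $t_0$ with $\alpha(t_0)>0$, and put $\beta=\alpha+(\alpha-\alpha(t_0))^+$, which also satisfies (C1). Fix $m$ so large that the integral in (iii′) is finite at both $(k,\alpha)$ and $(k,\beta)$.

The two priors agree on $[0,t_0]$. So the two laws of $(\underline Z_1,\dots,\underline Z_m)$ agree on the event that all observations are at most $t_0$, and this event has positive probability by (1.2). Hence there is a data point at which both $\widehat\alpha_m-\alpha$ and $\widehat\alpha_m-\beta$ lie in $L^2(w)$. Then $\beta-\alpha\in L^2(w)$, and $\alpha\le\alpha(t_0)+(\beta-\alpha)$. □

**Remark 4.1.** (a) Under (ii), condition (iii′) follows from $\int\mathrm E\sup_m\Delta_m^2\,dw<\infty$ by dominated convergence. The corollary therefore also covers the reading of (iii) as a domination condition.

(b) If $\int\mathrm E\sup_{s\le t}\Delta_m(s)^2\,dw(t)\to0$, then (4.1) holds with no condition on $\int\alpha^2dw$, because $|D_m(t)|\le2\sup_{s\le t}|\Delta_m(s)|$.

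(c) Suppose $w$ admits a chr satisfying (C1) with $\int\alpha^2dw=\infty$. The proof of part (b) of the corollary shows that no estimator then satisfies (iii) at every parameter value. For such weights the statements at a single parameter value are the relevant ones.

The remaining two examples show that the corrections are needed. In both, $n_j=2$ and there is no censoring, so the $\tau_j$ have the law of one variable $\tau$.

**Example 4.1.** *Conditions (i)–(iii) do not imply optimality, even if they hold at every parameter value and $\sup_m\|\Delta_m\|<\infty$.*

Let $w$ be the unit mass at $1$. Let $\widehat p_m$ be the proportion of $j\le m$ with $X_{j1}=X_{j2}$, and let $\widehat k_m$ be the point of $[K^{-1},K]$ nearest to $1/\widehat p_m-1$ (take $K$ if $\widehat p_m=0$). Condition (i) holds by Remark 1.1 and the strong law. Put

$$R_m(t)=\#\{j\le m:X_{j1}>t\},\qquad H_m=\{X_{11}<X_{21}<\dots<X_{m1}\},$$

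$$a_m(t)=\log\frac{m+1}{R_m(t)+1},\qquad \widehat\alpha_m(t)=a_m(t)+\sqrt{m!}\;t\,I(H_m).$$

The $X_{j1}$ are iid with a continuous law. So almost surely the jumps of $\widehat\alpha_m$ are at most $\log2$, and it is a chr. The events $H_m$ decrease and $P(H_m)=1/m!$, so almost surely only finitely many occur. Condition (ii) now follows from the Glivenko–Cantelli theorem.

Since $(\log x)^2\le x$ for $x\ge1$, and $R_m(1)$ is binomial with parameters $m$ and $e^{-\alpha(1)}$,

$$\mathrm Ea_m(1)^2\le\mathrm E\frac{m+1}{R_m(1)+1}\le e^{\alpha(1)}.$$

The added term $\sqrt{m!}\,I(H_m)$ has second moment $1$. Hence $\sup_m\|\Delta_m\|<\infty$.

On $H_m$, however, $D_m(1)\ge\sqrt{m!}\,(1-\tau_{m+1})^+-\alpha(1)$. As $\tau_{m+1}$ is independent of $H_m$, Minkowski's inequality gives

$$\|D_m\|\ge\big\{\mathrm E[(1-\tau)^+]^2\big\}^{1/2}-\alpha(1)/\sqrt{m!}\,.$$

By (1.2), the first term is positive whenever $\alpha(1)>0$. By Theorem 4.1, optimality fails at every such parameter value.

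**Example 4.2.** *The condition $\int\alpha^2dw<\infty$ cannot be omitted from Corollary 4.1(a).*

Let $\alpha(t)=t$ and $\widehat k_m=k$. Starting from $t_1=1$, put $p_m=P(t_m+1<\tau\le t_m+2)$, which is positive by (1.2). Choose $t_{m+1}>t_m+2+k$ so large that

$$p_m\,2^{-m-1}(t_{m+1}-t_m-2)^2\ge t_{m+1}.$$

Let $w$ put mass $2^{-j}/t_j$ at each $t_j$, so that $\int\alpha\,dw=1$. Let $\widehat\alpha_m=\alpha$ outside $(t_m,t_{m+1})$. Inside that interval, let $\widehat\alpha_m$ rise linearly to the value $t_{m+1}$ on $[t_m,t_m+1]$ and then stay constant.

Conditions (i) and (ii) hold, and $\|\Delta_m\|=0$. Yet on the event $\{t_m+1<\tau_{m+1}\le t_m+2\}$ we have $D_m(t_{m+1})=\tau_{m+1}-t_{m+1}$. Therefore $\|D_m\|\ge1$ for all $m$, and optimality fails.

On the same event, (1.1) gives $\int_{[0,t_{m+1}]}\psi\,d\Delta_m\le k+\tau_{m+1}-t_{m+1}<0$, although $\Delta_m(t_{m+1})=0$. This contradicts Lemma 4.1(a) of HKJ, which bounds the second moment of that integral by $\mathrm E\Delta_m(t_{m+1})^2$. Inequality (3.4) is a valid substitute.

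## 5. CONCLUDING REMARKS

The right side of (3.1) does not involve the current sample. This has two consequences when $w$ is carried by a bounded interval $[0,t^*]$.

Firstly, under (C1)–(C3), Lemmas 2.1 and 3.1 give

$$r^m_{m+1}-r_{m+1}\le C\Big\{\mathrm E(\widehat k_m-k)^2+\mathrm E\sup_{s\le t^*}\Delta_m(s)^2\Big\},$$

where $C$ depends only on $M$, $k$, $\alpha(t^*)$ and the mass of $w$. Mean square rates for the hyperparameters thus pass directly to the excess risk.

Secondly, for such $w$, conditions (i) and (ii) alone make the excess risk *conditional on* $\underline Z_1,\dots,\underline Z_m$ tend to zero almost surely. What the printed hypotheses miss in this case is the averaging over rare earlier samples. For every finite $w$, under (i) and (ii), condition (4.1) is exactly what the overall risk requires.
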